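# Counter-Adversarial Learning Without Knowing the Adversary's Sensor or Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse filter lets a defender estimate what a tracking adversary believes about it. Existing optimal inverse filters require the adversary's sensor and policy, which the defender is unlikely to know. In a static problem these cannot be learned, because a good sensor followed by an erratic policy imitates a poor sensor. We prove that the ambiguity disappears in tracking. Suppose that a Bayesian adversary senses a nonlinear function of the defender's state in white noise, and that its motion model allows jumps to anywhere in the state space, however rarely. If its actions depend on the state at all, the joint law of states and actions determines the sensor up to a rigid motion of its output. This holds for every smooth bounded sensor and every uniformly continuous policy, even with one noisy bit of action per engagement. On finite state spaces with an injective sensor, the policy may be arbitrary, and the adversary's prior and motion model are determined too. Under an explicit gain condition, we also identify the sensor behind a general approximate filter, including the unscented Kalman filter. Finally, we construct a blind inverse filter that asymptotically attains the error of the optimal inverse filter, uniformly over nonparametric classes of adversaries.

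## I. Introduction

A radar tracks a target and adapts its behavior to its estimate. The target knows its own trajectory, observes the radar's actions in noise, and wants to know what the radar has learned. Krishnamurthy and Rangaswamy [1] formulated this *inverse cognition* task as Bayesian filtering and derived the optimal inverse filter. Singh, Mishra and Chattopadhyay treated nonlinear Gaussian systems with an inverse unscented Kalman filter (UKF) [2] and an inverse particle filter [3]. These filters are derived for a known adversary, and [2] closes by raising the case of an unknown system model.

Several works estimate parts of that model. In [1], a parametric sensor is fitted when the policy is known. The closest identifiability theorem is due to Mattila et al. [4]. They recover the transition and observation matrices of a finite hidden Markov model from its exact posteriors, or from actions that a known cost function allows one to convert into posteriors. Kernel-based and differentiable inverse filters [3], [5] and inverse rational control [6] fit richer models. A good fit to the actions, however, does not imply that the fitted beliefs are right.

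There is a real obstruction. By Blackwell's theorem [7], an agent with a more informative sensor can reproduce the behavior of one with a less informative sensor by randomizing. Priors, likelihoods and costs are likewise confounded in static Bayesian observer models [8]. Timing information resolves some of this in the drift-diffusion model of binary choice [9]. We know of no earlier theorem that identifies a tracking adversary's sensor when both sensor and policy are unknown functions.

In this paper, we prove such theorems for continuous-time sensing. Theorem 1 identifies the sensor of a Bayesian adversary on a general state space, with no parametric form, genericity assumption or invertibility of the policy. Theorem 2 adds the prior and motion model on finite state spaces. Theorem 3 covers approximate filters such as the UKF. Theorem 4 converts identifiability into a blind inverse filter, which also applies to rapidly sampled discrete-time adversaries.

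The main new argument is a masking test. The data determine how the adversary would respond to sensor inputs that the defender can never produce. Given two candidate sensors of different strength, we construct an input that leaves the weaker adversary's belief unchanged, but makes the stronger one insensitive to a simultaneous test pulse. The two can then behave alike only if neither reacts to anything. The other ingredients are classical. Opposite large pulses appear in the gauge transformation of robust filtering [10] and in geometric control [11]. The Lie algebra of the filtering equation comes from [12], and minimum-distance estimation from [13].

Throughout, $(\cdot)^T$ is the transpose, and a prime marks quantities of a second adversary. For a signed measure, $\|\cdot\|$ is the total variation norm. The point mass at $t$ is $\delta_t$. We write $\operatorname{osc}\psi=\sup\psi-\inf\psi$, taken over the state space.

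## II. System Model

An *engagement* occupies the interval $[0,T]$. The defender's state $x=(x_t)$ is a càdlàg process in a closed set $\mathcal X\subseteq\mathbb R^{n_x}$. The adversary observes

$$dy_t=h(x_t)\,dt+dv_t,\qquad y_0=0, \tag{1}$$

where $h:\mathcal X\to\mathbb R^{n_y}$ is bounded and continuous, and $v$ is a standard Brownian motion independent of $x$. The noise covariance has been absorbed into $h$, so $h$ describes both what is sensed and how accurately. Both $h$ and $n_y$ are unknown to the defender. We assume the following.

**C1.** Every piecewise constant $\mathcal X$-valued path lies in the support of the law of $x$, for the topology of convergence in measure on $[0,T]$.

**C2.** The set $h(\mathcal X)$ is not contained in an affine hyperplane.

Condition C1 holds for irreducible finite Markov chains, for diffusions on $\mathbb R^{n_x}$ with bounded drift and nondegenerate additive noise, and for the processes in C3 below. Condition C2 removes channels that carry only noise. The law of $y$ is equivalent to Wiener measure, so "almost surely" has the same meaning under both.

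**Forward Bayesian filter:** The adversary models the defender by a Markov process $\xi$ on $\mathcal X$. We call its law $\mathsf P$, including the prior $\pi_0$, the *motion model*. It need not be the true law of $x$. The adversary's belief is given by the Kallianpur–Striebel formula [14],

$$\pi_t(\varphi)=\frac{\mathsf E[\varphi(\xi_t)Z_t]}{\mathsf E[Z_t]},\qquad 
Z_t=\exp\Big(\int_0^t h(\xi_s)^Tdy_s-\tfrac12\int_0^t\|h(\xi_s)\|^2ds\Big), \tag{2}$$

where $\mathsf E$ integrates over $\xi$ only. At fixed times $0<t_1<\dots<t_n\le T$, the defender records conditionally independent actions

$$a_k\sim G_k(\pi_{t_k}). \tag{3}$$

The unknown kernels $G_k$, into a standard Borel space, combine the policy with the defender's measurement noise. We allow $n=1$ and $a_1\in\{0,1\}$. A *Bayesian adversary* is one of the form (1)–(3) that satisfies the following.

**C3.** Between jumps, $d\xi=f(\xi)dt+\sigma(\xi)d\beta$, where $\beta$ is a Brownian motion and $f,\sigma$ are bounded, Lipschitz and leave $\mathcal X$ invariant. At the rings of an independent Poisson clock of rate $q>0$, the state is redrawn from a kernel $\Lambda$. There is a measure $\mu$ with support $\mathcal X$ such that $\Lambda(z,\cdot)\ge\mu$ for all $z$. The sensor $h$ extends to a $C^2$ function on $\mathbb R^{n_x}$ with bounded first and second derivatives.

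**C4.** Either each $G_k$ is uniformly continuous in total variation, or $\mathcal X$ is finite and $h$ is injective.

*Remark 1.* The jumps represent maneuvers or loss of track, and $q$ may be arbitrarily small. For finite $\mathcal X$, C3 says that all off-diagonal transition rates are positive. The first alternative in C4 includes logit choices with bounded costs. For compact $\mathcal X$, it also includes the action model of [2],

$$a_k=g(\hat x_{t_k})+\epsilon_k,\qquad \hat x_t=\int z\,\pi_t(dz),\qquad \epsilon_k\sim\mathcal N(0,\Sigma_\epsilon), \tag{4}$$

with $g$ continuous and $\Sigma_\epsilon\succ0$. The second alternative allows every Borel policy, including hard decisions. The filter (2) ignores channels that carry only noise, so C2 loses no generality for Bayesian adversaries.

**Forward UKF and other approximate filters:** A *general adversary* produces an action $U$, which the defender monitors continuously:

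$$dU_t=b_t\,dt+\Gamma_t\,dy_t,\qquad da_t=U_t\,dt+\Sigma_\epsilon^{1/2}d\epsilon_t. \tag{5}$$

Here $U_0$ is deterministic, $a_0=0$, and $\epsilon$ is an independent standard Brownian motion. The processes $b$ and $\Gamma$ are continuous and adapted to $y$. They and $\Sigma_\epsilon$ are unknown, and C3 and C4 are not assumed.

For example, the continuous-time UKF [15], with sigma points $s_i$ and weights $\omega_i$, has

$$d\hat x=\sum_i\omega_if(s_i)\,dt+K\Big(dy-\sum_i\omega_ih(s_i)\,dt\Big),\qquad K=\sum_i\omega_i(s_i-\hat x)h(s_i)^T. \tag{6}$$

Its covariance equation involves $h$ only through $KK^T$. Whenever the filter is defined on $[0,T]$ and $g\in C^2$, the action $U=g(\hat x)$ has the form (5) with $\Gamma=\frac{\partial g}{\partial x}(\hat x)K$.

**Inverse filter:** The optimal inverse filter is the conditional law of the adversary's belief or estimate, given the states and actions observed so far [1]. Repeated engagements reveal only the law of $(x,a)$. We ask whether this law determines the optimal inverse filter.

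## III. Identifiability Guarantees

**Definition 1.** Two adversaries facing the same state process are *indistinguishable* if they induce the same law of $(x,a)$. An adversary is *responsive* if $a$ is not independent of $x$.

**Theorem 1 (Sensor of a Bayesian adversary).** *Assume C1, and let two responsive Bayesian adversaries satisfying C2–C4 be indistinguishable. Their motion models may differ. Then $n_y=n_y'$, and there are an orthogonal matrix $L$ and a vector $c$ such that*

$$h=Lh'+c\quad\text{on }\mathcal X. \tag{7}$$

*Under the coupling $y_t=Ly_t'+ct$, we have $G_k(\pi_{t_k})=G_k'(\pi'_{t_k})$ almost surely for every $k$. If the motion models agree, then also $\pi=\pi'$, and the optimal inverse filters coincide.*

*Proof.* See Appendix I.

*Remark 2.* Transformations of the form (7) leave (2) unchanged, so the conclusion cannot be improved. In particular, when both agents know the motion model, the defender needs no prior knowledge of the sensor or the policy.

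On a finite state space, the motion model need not be known either.

**Theorem 2 (Prior and motion model).** *In Theorem 1, suppose that $\mathcal X$ is finite and $h$ is injective. Then the two adversaries have the same prior and the same generator. Hence the law of $(x,a)$ determines the law of $(x,\pi,a)$, for arbitrary Borel policies.*

*Proof.* See Appendix II.

For general adversaries, we replace the Bayesian structure by a condition on the gain.

**C5.** The only symmetric matrix $B$ with $\Gamma_tB\Gamma_t^T=0$ almost surely for every $t<T$ is $B=0$.

**Theorem 3 (Sensor behind an arbitrary forward filter).** *Assume C1. Let two general adversaries satisfying C2 be indistinguishable, and let the first satisfy C5. Then (7) holds for some $L$ with $LL^T=I$. Under the coupling $y_t=Ly'_t+ct$, we have $U=U'$ almost surely. If both satisfy C5, then $L$ is orthogonal.*

*Proof.* See Appendix III.

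*Remark 3.* Thus a competing explanation of the data can only add channels that its action ignores. Condition C5 holds if some $\Gamma_t$ has full column rank with positive probability. For a scalar sensor, it says only that the gain is not identically zero. Suppose that both adversaries satisfy C5 and run UKFs with the same dynamics, scaling parameter and initialization. Since (6) is invariant under (7) for orthogonal $L$, we get $\hat x=\hat x'$. The optimal inverse of the UKF is then determined without knowing $h$, the sensor noise covariance, $g$ or $\Sigma_\epsilon$.

**Blind inverse filter:** Let $\mathcal X$ be compact, let the actions follow (4), and fix an integer $M$. Let $\Theta$ be the class of Bayesian adversaries with these properties:

- The sensor $h:\mathbb R^{n_x}\to\mathbb R^M$ and its first two derivatives are bounded by $M$ and are $M$-Lipschitz. Channels carrying only noise are allowed.
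- The map $g$ is bounded by $M$ and $M$-Lipschitz on the convex hull of $\mathcal X$, and $M^{-1}I\preceq\Sigma_\epsilon\preceq MI$.
- The law of $(x,a)$ is at total variation distance at least $1/M$ from the product of its marginals.

The motion model is fixed and known. Alternatively, if $\mathcal X$ is finite, it may range over all priors and all off-diagonal rates in $[1/M,M]$. In that case we also require $\|h(z)-h(\tilde z)\|\ge1/M$ for $z\ne\tilde z$.

For $\Delta>0$, the *sampled version* of an adversary receives the discrete-time measurements $h(x_{j\Delta})+\Delta^{-1/2}v_j$, with $v_j$ independent standard normal vectors. It acts on its exact posterior. We let $\Delta=0$ denote the original adversary.

The defender knows the law of its own state and has recorded $N$ independent engagements. In a new engagement, it estimates $\hat x_{t_k}$ from $\mathcal D_k=(x_{[0,t_k]},a_1,\dots,a_k)$.

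**Theorem 4 (Blind inverse filtering).** *Assume C1. There are estimators $\hat{\hat x}^N_k$, which use neither the adversary's parameters nor $\Delta$, such that*

$$\lim_{N\to\infty,\ \Delta\to0}\ \sup_{\Theta}\Big(\mathbb E\|\hat{\hat x}^N_k-\hat x_{t_k}\|^2-\mathbb E\big\|\mathbb E[\hat x_{t_k}\mid\mathcal D_k]-\hat x_{t_k}\big\|^2\Big)=0 .$$

*The limit is joint, and $\Delta\equiv0$ is allowed.*

*Proof.* See Appendix IV.

## IV. Examples

**Two-state detection:** Let $\mathcal X=\{0,1\}$ and $h(z)=\alpha z$ with $\alpha>0$. Let $\mathbb P(a_1=1\mid y)=F(\gamma y_T)$, where $F$ is the standard normal distribution function and $\gamma>0$. Then

$$\mathbb P(a_1=1\mid x)=F\Big(\frac{\alpha\gamma}{\sqrt{1+\gamma^2T}}\int_0^Tx_t\,dt\Big),$$

so a continuum of sensor gains $\alpha$ gives the same data. If the adversary models the state as constant, with a nondegenerate prior, this rule is a continuous function of its belief. Hence Theorem 1 is false for $q=0$. The example also shows that the theorem fails if the policy may use raw measurements in place of the belief.

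**Decoupled targets:** Let the state consist of two independent two-state chains, each with its own channel. If the policy uses only the belief about the first chain, the second channel's gain cannot be identified. Thus irreducibility cannot replace the support condition in C3. By Theorem 1, any positive rate of simultaneous jumps in the motion model restores identifiability.

**FM demodulation:** As in [2], let the state be a frequency $z_1$ and a phase $z_2$, with $h(z)=\sqrt2(\sin z_2,\cos z_2)^T$ and $g(z)=z_1^2$. Let the UKF have noncentral sigma points $\hat x\pm(p_i,r_i)^T$, each of weight $\omega$. Then (6) gives

$$\Gamma=4\sqrt2\,\omega\,\hat x_1\Big(\sum_ip_i\sin r_i\Big)(\cos\hat x_2,\,-\sin\hat x_2).$$

A quadratic form on $\mathbb R^2$ that vanishes on three pairwise nonparallel vectors is zero. So C5 holds once the support of the filter state contains three points with nonzero scalar factor and phases distinct modulo $\pi$. Under C1, the noisy squared frequency estimate then determines the entire two-channel sensor.

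**Linear integrator:** Let $U=\int\Gamma\,dy$ with $\Gamma$ deterministic, and suppose that $B\ne0$ violates C5. For small $\eta>0$, put $L=(I+\eta B)^{1/2}$, $h'=L^{-1}h$ and $\Gamma'=\Gamma L$. Given $x$, the Gaussian processes $U$ and $U'$ have the same mean and covariance, but $L$ is not orthogonal. In this class, C5 is therefore necessary as well as sufficient.

## V. Summary

Under C1–C4, a responsive Bayesian tracker cannot conceal its sensor through its choice of policy. The law of states and actions determines the optimal inverse filter when the motion model is known. On finite state spaces with an injective sensor, it determines the motion model too. The sensor of a UKF or another approximate filter is determined under C5.

The results have limits. Exact identification is proved for continuous-time sensing, and discrete time is covered only as the sampling period tends to zero. Motion models without jumps are covered only by Theorem 3. Theorem 4 gives neither a rate nor an efficient algorithm, and our use of analytic continuation suggests that sample sizes may be large. Obtaining rates, and designing maneuvers that improve them, are natural next problems.

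## Appendix I: Proof of Theorem 1

In Appendices I–III, fix $z_*\in\mathcal X$ and replace $h$ by $h-h(z_*)$ and $y_t$ by $y_t-th(z_*)$. Do the same for the second adversary. This leaves (2) unchanged. Define

$$\mathcal W=\operatorname{span}\{(h(z),h'(z)):z\in\mathcal X\}\subseteq\mathbb R^{n_y}\times\mathbb R^{n_y'}.$$

By C2, $\mathcal W$ projects onto each factor. For a bounded measurable functional $\Phi$ of $y$, define its *response* to an input $u\in L^2([0,T];\mathbb R^{n_y})$ by

$$\mathcal R_\Phi(u)=\mathbb E\,\Phi\Big(v+\int_0^\cdot u_s\,ds\Big).$$

Thus $\mathbb E[\Phi(y)\mid x]=\mathcal R_\Phi(h\circ x)$.

**Lemma 1.**

*(a) $\mathcal R_\Phi$ is weakly sequentially continuous and determines $\Phi$ almost surely.*

*(b) If $\mathbb E[\Phi(y)\mid x]=\mathbb E[\Phi'(y')\mid x]$ almost surely, then $\mathcal R_\Phi(u)=\mathcal R_{\Phi'}(u')$ for all $(u,u')\in L^2([0,T];\mathcal W)$.*

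*(c) If, in addition, $h=Lh'$ with $LL^T=I$, then $\Phi'(y')=\Phi(Ly')$ almost surely.*

*Proof.* (a) By the Cameron–Martin formula, $\mathcal R_\Phi(u)=\mathbb E[\Phi(v)\mathcal E(u)]$, where $\mathcal E(u)=\exp(\int u^Tdv-\frac12\|u\|_{L^2}^2)$. These exponentials span a dense subspace of $L^2$ of Wiener measure, so $\mathcal R_\Phi$ determines $\Phi$. Also, $\mathbb E[\mathcal E(u)\mathcal E(\tilde u)]=e^{\langle u,\tilde u\rangle}$. If $u_i\to u$ weakly, it follows that $\mathcal E(u_i)$ is bounded in $L^2$ and converges weakly to $\mathcal E(u)$.

(b) Both conditional expectations are continuous in the path $x$ for convergence in measure. By C1, they agree on all piecewise constant paths. Switching rapidly between states and using (a), we obtain the identity for step inputs with values in the convex hull of $(h,h')(\mathcal X)$. This hull contains $0$ and spans $\mathcal W$, so it has nonempty interior in $\mathcal W$. For a fixed partition, both responses are real analytic in the step values. The identity therefore holds for all $\mathcal W$-valued step inputs, and these are dense.

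(c) Here $\mathcal W=\{(Lw',w')\}$, and $Lv'$ is a standard Brownian motion. By (b), $\Phi'$ and $\Phi(L\,\cdot)$ have the same response. Now apply (a). ∎

**Step 1: A nonconstant response.** By responsiveness, there are an index $k$ and a set $S$ such that $\Phi=G_k(\pi_{t_k})(S)$ is not almost surely constant. Put $\Phi'=G_k'(\pi'_{t_k})(S)$. Then Lemma 1(b) applies, and $\mathcal R_\Phi$ is nonconstant by Lemma 1(a).

We claim that there are $T_0\in(0,t_k]$ and bounded, uniformly continuous functions $\phi,\phi'$ of the belief with two properties. First, $\mathcal R_\Phi$ is nonconstant on step inputs supported in $[0,T_0]$. Second, for inputs supported in $[0,T_0]$, the two responses are $\mathbb E\phi(\pi_{T_0})$ and $\mathbb E\phi'(\pi'_{T_0})$.

If $\mathcal X$ is infinite, take $T_0=t_k$ and $\phi(\nu)=G_k(\nu)(S)$, and use C4. If $\mathcal X$ is finite, the first property holds for $T_0<t_k$ close enough to $t_k$, by continuity of $\mathcal R_\Phi$. Let $\phi(\nu)$ be the mean of $G_k(\cdot)(S)$ after the filter has run from $\nu$ for time $t_k-T_0$ on pure noise. This is continuous on the compact simplex. For continuous $G_k$, this follows from continuous dependence on the initial belief. For injective $h$, it follows from Lemma 3 below, whose proof does not use Theorem 1. Define $\phi'$ likewise.

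**Step 2: Pulse inputs.** For a path law $\mathsf Q\ll\mathsf P$, let $\pi[\mathsf Q]$ be the belief (2) at time $T_0$, computed with $\mathsf Q$ in place of $\mathsf P$ and with $y=v$. Put $J(\mathsf Q)=\mathbb E\phi(\pi[\mathsf Q])$. Writing $Z=Z_{T_0}$, Jensen's inequality gives

$$\|\pi[\mathsf Q]-\pi[\tilde{\mathsf Q}]\|\le\frac{2\int Z\,d|\mathsf Q-\tilde{\mathsf Q}|}{\int Z\,d\mathsf Q}\le2\int Z\,d|\mathsf Q-\tilde{\mathsf Q}|\int Z^{-1}d\mathsf Q .$$

Since $h$ is bounded, the second moments of $Z^{\pm1}$ over $v$ are bounded uniformly in $\xi$. The Cauchy–Schwarz and Minkowski inequalities bound the expectation of the right side by $C\|\mathsf Q-\tilde{\mathsf Q}\|$. Hence **$J$ is uniformly continuous in total variation**, and so is $J'$.

For a finite vector measure $m$ on $[0,T_0]$, define the probability law

$$d\mathsf P^m\propto\exp\Big(\int h(\xi_s)^Tm(ds)\Big)d\mathsf P .$$

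Substituting $y=v+\int u\,ds$ in (2) shows that $\mathcal R_\Phi(u)=J(\mathsf P^{u\,ds})$.

A *pulse train* is a finite sum $(m,m')=\sum_i(w_i,w_i')\delta_{s_i}$ with $(w_i,w_i')\in\mathcal W$ and $0<s_i<T_0$. Approximate each atom by a narrow step to its right. The exponents converge boundedly on every càdlàg path, so the tilted laws converge in total variation. Lemma 1(b) then gives

$$J(\mathsf P^m)=J'(\mathsf P'^{\,m'})\quad\text{for every pulse train.} \tag{8}$$

Conversely, Riemann sums approximate step inputs by pulse trains in the same sense. Hence $J(\mathsf P^m)$ is not constant over pulse trains.

**Step 3: An input that only one adversary notices.** Define $\ell(w)=\operatorname{osc}(w^Th)$ and $\ell'(w')=\operatorname{osc}(w'^Th')$. Both are norms by C2. Suppose that

$$\mathcal O=\{(w,w')\in\mathcal W:\ell(w)<\ell'(w')\}$$

is nonempty. Fix $(w,w')\in\mathcal O$ and abbreviate $\ell=\ell(w)$ and $\ell'=\ell'(w')$. Fix $r\in(\ell,\ell')$ and $t\in(0,T_0)$. For $\lambda\to\infty$, set

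$$\tau=e^{-r\lambda},\qquad (F_\lambda,F_\lambda')=\lambda(w,w')(\delta_t-\delta_{t-\tau}).$$

We prove that, for every fixed pulse train $(m,m')$,

$$\|\mathsf P^{m+F_\lambda}-\mathsf P^m\|\to0, \tag{9}$$

$$\|\mathsf P'^{\,m'+F'_\lambda+w'\delta_t}-\mathsf P'^{\,m'+F'_\lambda}\|\to0. \tag{10}$$

Put $\psi=w^Th$ and $D=\psi(\xi_t)-\psi(\xi_{t-\tau})$, so that $F_\lambda$ tilts the path law by $e^{\lambda D}$. Let $\mathcal J$ be the event that the clock rings in $(t-\tau,t]$. Then $\mathsf P(\mathcal J)\le q\tau$.

Off $\mathcal J$, $D$ equals the corresponding increment $\bar D$ for the jump-free diffusion restarted from $\xi_{t-\tau}$. By Itô's formula, $\bar D$ is a term bounded by $C\tau$ plus a continuous martingale increment with quadratic variation at most $C\tau$. Since $\lambda^2\tau\to0$, we have $\lambda\bar D\to0$ in probability, and $\mathsf Ee^{2\lambda\bar D}$ stays bounded. Therefore

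$$\mathsf E\big[|e^{\lambda D}-1|;\mathcal J^c\big]\to0, \tag{11}$$

and the same holds in the primed model. On $\mathcal J$, we have

$$\mathsf E\big[|e^{\lambda D}-1|;\mathcal J\big]\le q\tau e^{\lambda\ell}\to0 .$$

The density $d\mathsf P^m/d\mathsf P$ is bounded, so (9) follows.

For (10), fix $0<\eta<\ell'-r$, and let

$$O_-=\{\psi'<\inf\psi'+\eta/2\},\qquad O_+=\{\psi'>\sup\psi'-\eta/2\}.$$

There are $c_0>0$ and $0<s_0\le t/2$ such that, from every starting point, the process lies in $O_\pm$ after time $s\le s_0$ with probability at least $c_0s$. To see this, require three events:

1. The clock rings exactly once. This has probability $q'se^{-q's}$.
2. The jump lands where $\psi'$ is within $\eta/4$ of the relevant extreme. This set is nonempty and relatively open, so it has positive $\mu'$-measure.
3. The subsequent diffusion changes $\psi'$ by less than $\eta/4$. For small $s_0$, this has conditional probability at least $1/2$.

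Apply this bound on $[t-\tau-s_0,t-\tau]$ and then on $[t-\tau,t]$. For $\tau\le s_0$, we get $\mathsf P'(D'>\ell'-\eta)\ge c_0^2s_0\tau$. Hence

$$\mathsf E'e^{\lambda D'}\ge c_0^2s_0\,\tau e^{\lambda(\ell'-\eta)}\to\infty .$$

On the other hand, (11) gives

$$\mathsf E'\big[e^{\lambda D'};D'\le\ell'-2\eta\big]\le1+o(1)+q'\tau e^{\lambda(\ell'-2\eta)} .$$

The ratio of the second quantity to the first tends to zero. The tilt by $m'$ is bounded above and away from zero, so $\mathsf P'^{\,m'+F'_\lambda}(D'\le\ell'-2\eta)\to0$.

Now $D'>\ell'-2\eta$ implies $\psi'(\xi_t)>\sup\psi'-2\eta$, and $\eta$ can be arbitrarily small. Thus $\exp(\psi'(\xi_t)-\sup\psi')$, which is at most $1$, tends to $1$ in probability under $\mathsf P'^{\,m'+F'_\lambda}$. Up to normalization, this is the additional tilt produced by $w'\delta_t$. This proves (10).

**Step 4: Masking.** Use (9) for both $m$ and $m+w\delta_t$, then (8), and then (10) with the uniform continuity of $J'$:

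$$\begin{aligned}
J(\mathsf P^{m+w\delta_t})-J(\mathsf P^m)&=\lim_{\lambda\to\infty}\big[J(\mathsf P^{m+F_\lambda+w\delta_t})-J(\mathsf P^{m+F_\lambda})\big]\\
&=\lim_{\lambda\to\infty}\big[J'(\mathsf P'^{\,m'+F'_\lambda+w'\delta_t})-J'(\mathsf P'^{\,m'+F'_\lambda})\big]=0 .
\end{aligned}$$

So adding a pulse with amplitude in $\mathcal O$ to any pulse train has no effect on $J$.

The set $\mathcal O$ is open in $\mathcal W$ and invariant under nonzero scalings. For $p\in\mathcal W$, $o\in\mathcal O$ and large $R$, the decomposition $p=(p+Ro)+(-Ro)$ therefore has both terms in $\mathcal O$. Hence no pulse has any effect, and $J(\mathsf P^m)=J(\mathsf P)$ for every pulse train. This contradicts Step 2.

Thus $\mathcal O$ is empty. By (8), the argument also applies with the adversaries exchanged, and so

$$\ell(w)=\ell'(w')\quad\text{for all }(w,w')\in\mathcal W. \tag{12}$$

**Step 5: Rigidity.** By (12), $w=0$ if and only if $w'=0$ on $\mathcal W$. Hence $\mathcal W=\{(Lw',w')\}$ for an invertible matrix $L$, and $h=Lh'$. Then

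$$\ell'(w')=\ell(Lw')=\operatorname{osc}(w'^TL^TLh')=\ell'(L^TLw') .$$

Taking for $w'$ an eigenvector of the positive definite matrix $L^TL$ shows that its eigenvalue is $1$. Thus $L$ is orthogonal.

Lemma 1(c), applied to each $k$ and to a countable generating algebra of sets $S$, gives $G_k(\pi_{t_k})=G_k'(\pi'_{t_k})$. Finally, (2) is invariant under (7), so equal motion models give equal beliefs. ∎

## Appendix II: Proof of Theorem 2

Let $|\mathcal X|=d\ge2$, and let $h$ be injective. Consider two generators $Q,Q'$ with positive off-diagonal entries, both used with the sensor $h$. The unnormalized belief is a row vector satisfying the Zakai equation [14],

$$d\rho=\rho A\,dt+\sum_j\rho H_j\circ dy^j,\qquad H_j=\operatorname{diag}(h_j),\qquad A=Q-\tfrac12\sum_jH_j^2 .$$

Under Wiener measure, this defines a diffusion on the projective space $\mathbb{RP}^{d-1}$, which contains the simplex. Scalar matrices act trivially there, so we replace $A,A',H_j$ by their traceless parts.

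We use three published facts.

- **Cartan's theorem** [16]. An irreducible complex Lie subalgebra of $\mathfrak{sl}_d(\mathbb C)$ that contains a rank-one matrix is either $\mathfrak{sl}_d(\mathbb C)$ or the symplectic algebra of a nondegenerate skew form.
- **Automorphisms** [17, Ch. IX]. Every automorphism of $\mathfrak{sl}_d(\mathbb C)$ is $X\mapsto S^{-1}XS$ or, when $d\ge3$, $X\mapsto-S^{-1}X^TS$.
- **Hörmander's theorem** [18], [19]. Consider a smooth Stratonovich diffusion on a compact manifold. In the Lie algebra of its coefficient fields, take the ideal generated by the noise fields. If this ideal spans the tangent space at the starting point, the law at every positive time has a density. If it does so at every point, the transition density is jointly smooth for positive times.

**Lemma 2.** *The matrices $A,H_j$ generate $\mathfrak{sl}_d(\mathbb R)$. If $Q\ne Q'$, the pairs $(A,A')$, $(H_j,H_j)$ generate $\mathfrak{sl}_d(\mathbb R)\oplus\mathfrak{sl}_d(\mathbb R)$.*

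*Proof.* It suffices to prove the complexified statements. Since $h$ is injective, some real combination $H$ of the $H_j$ has distinct diagonal entries.

For $d\ge3$, no invertible $S$ satisfies

$$-S^{-1}H^TS=H,\qquad -S^{-1}A^TS=A'. \tag{13}$$

Indeed, the first equation forces $S$ to have exactly one nonzero entry in each row and column. Conjugation by such a matrix permutes the products of entries around 3-cycles. The second equation would then make $A'_{12}A'_{23}A'_{31}$ negative.

The largest eigenvalue of $\operatorname{ad}H$ is simple, and its eigenvector is an off-diagonal matrix unit. The projection onto it is a polynomial in $\operatorname{ad}H$. Applying this projection to $A$ shows that the generated algebra contains a rank-one matrix.

The algebra is also irreducible. An $H$-invariant subspace is a coordinate subspace, and $A$ preserves no proper nonzero one. For $d\ge3$, the impossibility of (13) with $A'=A$ excludes the symplectic case. For $d=2$, the symplectic algebra is $\mathfrak{sl}_2$. Cartan's theorem gives the first claim.

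The algebra of pairs projects onto both simple factors. It is therefore either their direct sum or the graph of an automorphism. In the latter case, (13) is impossible, so the automorphism is conjugation by some $S$. This $S$ commutes with $H$, so $S=\operatorname{diag}(s)$ and $Q'=S^{-1}QS+cI$ for a scalar $c$.

Positivity of the off-diagonal entries lets us take $s>0$. Since the rows of $Q'$ sum to zero, $Qs=-cs$. At a largest entry of $s$ we have $(Qs)_i\le0$, and at a smallest entry $(Qs)_i\ge0$. Hence $c=0$, which forces $s$ to be constant. Thus $Q=Q'$. ∎

**Lemma 3.** *Let the filters be driven by a common Brownian motion. For bounded Borel $\chi$, the function $\phi(s,\nu)=\mathbb E[\chi(\pi_s)\mid\pi_0=\nu]$ is smooth for $s>0$ and $\nu$ in the closed simplex. If $(Q,\pi_0)\ne(Q',\pi'_0)$, then $(\pi_t,\pi'_t)$ has a Lebesgue density for every $t>0$.*

*Proof.* The ideal generated by the noise matrices contains the derived algebra, because the quotient is generated by the drift alone. The algebras in Lemma 2 equal their derived algebras, so this ideal is the whole algebra.

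The fields of $\mathfrak{sl}_d(\mathbb R)$ span every tangent space of $\mathbb{RP}^{d-1}$. If $Q\ne Q'$, the algebra of pairs spans every tangent space of the product. If $Q=Q'$ but $\pi_0\ne\pi'_0$, the diagonal action spans the tangent space at $(\pi_0,\pi'_0)$, because a matrix can be prescribed arbitrarily on two independent vectors. Apply Hörmander's theorem in each case. ∎

We now prove Theorem 2. By Theorem 1, we may take $h=h'$ and $y=y'$. Choose $k,S$ as in Step 1 of Appendix I, and put $\chi=G_k(\cdot)(S)$ and $\chi'=G_k'(\cdot)(S)$. Then $\chi(\pi_{t_k})=\chi'(\pi'_{t_k})$ almost surely, and this variable is not constant. Conditioning under Wiener measure gives

$$\phi(t_k-t,\pi_t)=\phi'(t_k-t,\pi'_t),\qquad 0<t<t_k .$$

Suppose that $(Q,\pi_0)\ne(Q',\pi_0')$. The differential of a smooth function vanishes almost everywhere on its zero set. Apply this to $(\nu,\nu')\mapsto\phi(t_k-t,\nu)-\phi'(t_k-t,\nu')$. By Lemma 3, $\nabla_\nu\phi(t_k-t,\pi_t)=0$ almost surely for each such $t$.

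Itô's formula then shows that the bounded martingale $\phi(t_k-t,\pi_t)$ is constant on $[0,t_k)$. Its limit as $t\uparrow t_k$ is $\chi(\pi_{t_k})$, a contradiction. ∎

## Appendix III: Proof of Theorem 3

The quadratic variation of $a$ gives $\Sigma_\epsilon=\Sigma'_\epsilon$. For a bounded functional $\chi$ and a deterministic step function $\zeta$,

$$\mathbb E\big[\chi(x)e^{i\int\zeta^Tda}\big]=\mathbb E\big[\chi(x)e^{i\int\zeta^TU\,dt}\big]\,e^{-\frac12\int\zeta^T\Sigma_\epsilon\zeta\,dt}.$$

Hence $(x,U)$ and $(x,U')$ have the same law. By Lemma 1(b), $U$ under input $u$ and $U'$ under input $u'$ have the same law whenever $(u,u')$ is $\mathcal W$-valued.

Let $(w_j,w_j')$, $1\le j\le p$, be a basis of $\mathcal W$. Let $W,W'$ be the matrices with columns $w_j$ and $w'_j$. Fix $t<T$ and $\lambda>0$. For small $\tau$, apply the input $\lambda\tau^{-1/2}(w_j,w_j')$ on $I_j=(t+(j-1)\tau,\,t+j\tau]$, and zero elsewhere. Write $U(I_j)$ and $y(I_j)$ for increments over $I_j$.

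Under Wiener measure, continuity of $b$ and $\Gamma$ gives

$$\tau^{-1/2}\big(U(I_j)-\Gamma_t\,y(I_j)\big)\to0\quad\text{in probability as }\tau\to0 .$$

The $L^2$ norm of the input does not depend on $\tau$. The shifted laws therefore have densities bounded in $L^2$, and the convergence holds under them too.

Under the shifted laws, $y_{[0,t]}$ is a Brownian motion, and $\tau^{-1/2}y(I_j)=\lambda w_j+\zeta_j$. Here the $\zeta_j$ are independent standard normal vectors, independent of $y_{[0,t]}$. Moreover, $\Gamma_t\Gamma_t^T$ is the right derivative of the quadratic variation of $U$, so it is the same measurable function of the action path for both adversaries. Letting $\tau\to0$, we obtain

$$\big(\Gamma_t\Gamma_t^T,\ (\Gamma_t(\lambda w_j+\zeta_j))_j\big)\overset{d}{=}\big(\Gamma'_t\Gamma_t'^T,\ (\Gamma'_t(\lambda w'_j+\zeta'_j))_j\big).$$

Divide the second component by $\lambda$ and let $\lambda\to\infty$. Under the respective Wiener measures,

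$$(\Gamma_t\Gamma_t^T,\ \Gamma_tW)\overset{d}{=}(\Gamma_t'\Gamma_t'^T,\ \Gamma'_tW'). \tag{14}$$

If $W'e=0$, then (14) gives $\Gamma_tWe=0$ almost surely for every $t<T$. Condition C5 with $B=(We)(We)^T$ yields $We=0$. Hence $W=LW'$ for some matrix $L$, which means $h=Lh'$.

By C2, $W'$ has a right inverse. Multiplying the second component of (14) by it gives

$$(\Gamma_t\Gamma_t^T,\ \Gamma_tL)\overset d=(\Gamma'_t\Gamma_t'^T,\ \Gamma_t').$$

On the right, the first component is the second times its transpose. The same must hold on the left, so $\Gamma_t(I-LL^T)\Gamma_t^T=0$ almost surely. Condition C5 gives $LL^T=I$.

Lemma 1(c), applied to countably many functionals that separate action paths, gives $U=U'$ under the coupling. If both adversaries satisfy C5, symmetry gives $n_y=n_y'$, so $L$ is orthogonal. ∎

## Appendix IV: Proof of Theorem 4

Write $\theta$ for the parameters of an adversary. Use locally uniform convergence for $h$ and its first two derivatives, uniform convergence for $g$, and the Euclidean topology for the rest. Before the dependence constraint is imposed, the parameter set is compact and metrizable by the Arzelà–Ascoli theorem.

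Let $P_{\theta,\Delta}$ be the law of $(x,a)$. By Bayes' rule, the optimal estimate is

$$e_{\theta,\Delta}(\mathcal D_k)=\frac{\mathbb E_v\big[\hat x_{t_k}\prod_{j\le k}\mathcal N(a_j;g(\hat x_{t_j}),\Sigma_\epsilon)\big]}{\mathbb E_v\big[\prod_{j\le k}\mathcal N(a_j;g(\hat x_{t_j}),\Sigma_\epsilon)\big]}, \tag{15}$$

where $\mathbb E_v$ averages over the sensor noise with $x$ fixed. These estimates lie in the convex hull of $\mathcal X$, so they are uniformly bounded. We omit $\Delta$ when it is zero.

**Continuity.** Let $\theta_i\to\theta$ and $\Delta_i\to0$. Realize the sampled noises as normalized increments of $v$. Up to a factor independent of $\xi$, the sampled likelihood is obtained from (1)–(2) by replacing $h(\xi_s)$ and $h(x_s)$ by their step approximations. For all càdlàg paths $\xi$ and $x$, these approximations, formed with $h_i$, converge boundedly in $L^2(ds)$.

The likelihoods therefore converge in probability, with bounded second moments, and hence in $L^1$ over $(\xi,v)$. In the finite-state case, the law of $\xi$ also converges in total variation. Thus each $\hat x_{t_j}$ converges in probability for every fixed $x$.

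By bounded convergence, the numerator and the positive denominator of (15) converge pointwise. For $k=n$, the denominator is the density of $a$ given $x$. With Scheffé's lemma, we obtain

$$e_{\theta_i,\Delta_i}\to e_\theta\ \text{ pointwise},\qquad\|P_{\theta_i,\Delta_i}-P_\theta\|\to0. \tag{16}$$

In particular, the dependence constraint is closed, so $\Theta$ is compact.

**The estimator.** Let $\{S_j\}_{j\ge1}$ be a countable algebra generating the Borel sets of $(x,a)$. Define

$$\varrho(P,\tilde P)=\sum_j2^{-j}|P(S_j)-\tilde P(S_j)| .$$

Let $\hat P_N$ be the empirical law of the recorded engagements. In a fixed countable dense subset of $\Theta$, let $\hat\theta$ be the first element with

$$\varrho(P_{\hat\theta},\hat P_N)<\inf_{\vartheta\in\Theta}\varrho(P_\vartheta,\hat P_N)+1/N .$$

Set $\hat{\hat x}_k^N=e_{\hat\theta}(\mathcal D_k)$.

**Convergence.** By compactness, it suffices to consider sequences $N_i\to\infty$, $\Delta_i\to0$ and true parameters $\theta_i\to\theta\in\Theta$. We have $\mathbb E\varrho(\hat P_{N_i},P_{\theta_i,\Delta_i})\le N_i^{-1/2}$. Together with (16), this gives

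$$\varrho(P_{\hat\theta},P_\theta)\le2\varrho(\hat P_{N_i},P_\theta)+1/N_i\to0\quad\text{in probability.}$$

By (16), the functions $V(\vartheta)=\int\|e_\vartheta-e_\theta\|^2dP_\theta$ and $\varrho(P_\vartheta,P_\theta)$ are continuous on $\Theta$. Delete any channels that carry only noise, and apply Theorem 1, or Theorem 2 if the motion model is unknown. This shows that $V(\vartheta)=0$ whenever $P_\vartheta=P_\theta$. By compactness, $V(\hat\theta)\to0$ in probability, and hence in mean.

The new engagement is independent of the recorded ones. By orthogonality of conditional expectation, the excess error equals

$$\mathbb E\int\|e_{\hat\theta}-e_{\theta_i,\Delta_i}\|^2\,dP_{\theta_i,\Delta_i}
\le2\,\mathbb EV(\hat\theta)+2\int\|e_\theta-e_{\theta_i,\Delta_i}\|^2dP_\theta+C\|P_{\theta_i,\Delta_i}-P_\theta\| .$$

All three terms tend to zero. ∎

## References

[1] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

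[2] H. Singh, K. V. Mishra, and A. Chattopadhyay, "Counter-adversarial learning with inverse unscented Kalman filter," arXiv:2210.00359, 2022.

[3] H. Singh, A. Chattopadhyay, and K. V. Mishra, "Inverse particle filter," arXiv:2407.16623, 2024.

[4] R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg, "Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," Ph.D. dissertation, IIT Delhi, 2025, arXiv:2609.05915.

[6] M. Kwon, S. Daptardar, P. Schrater, and X. Pitkow, "Inverse rational control with partially observable continuous nonlinear dynamics," arXiv:2009.12576, 2020.

[7] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[8] L. Acerbi, W. J. Ma, and S. Vijayakumar, "A framework for testing identifiability of Bayesian models of perception," in *Adv. Neural Inf. Process. Syst.*, vol. 27, 2014.

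[9] D. Fudenberg, W. Newey, P. Strack, and T. Strzalecki, "Testing the drift-diffusion model," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

[10] J. M. C. Clark, "The design of robust approximations to the stochastic differential equations of nonlinear filtering," in *Communication Systems and Random Process Theory*, 1978.

[11] V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier*, vol. 31, 1981.

[12] R. W. Brockett and J. M. C. Clark, "The geometry of the conditional density equation," in *Analysis and Optimisation of Stochastic Systems*, 1980.

[13] J. Wolfowitz, "The minimum distance method," *Ann. Math. Statist.*, vol. 28, 1957.

[14] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*. Springer, 2009.

[15] S. Särkkä, "On unscented Kalman filtering for state estimation of continuous-time nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

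[16] V. Guillemin, D. Quillen, and S. Sternberg, "The classification of the irreducible complex algebras of infinite type," *J. Analyse Math.*, vol. 18, 1967.

[17] N. Jacobson, *Lie Algebras*. Interscience, 1962.

[18] K. Ichihara and H. Kunita, "A classification of the second order degenerate elliptic operators and its probabilistic characterization," *Z. Wahrsch. Verw. Gebiete*, vol. 30, 1974.

[19] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
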